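# Social Optima in Congestion Games with Heterogeneous Valuations: A Least-Squares Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonatomic congestion game with heterogeneous valuations, a planner must decide which agents use each strategy as well as how many. Su, Mehr, and Sastry proved that, for finitely many strategies, continuous utilities and latencies, and absolutely continuous populations on a bounded valuation space, every admissible flow has an optimal assignment supported by uniformly bounded strategy prices. Their proof uses Kantorovich duality, disintegration, and Lyapunov's convexity theorem. We prove the same theorem in four elementary steps. At a minimizer of the dual objective, we divide the indifferent agents so that the squared excess demand is smallest. The derivative of the dual objective along the remaining excess demand $d$ is then $-\|d\|^2$, so $d=0$. No transport plan is needed, and no duality, separation, matching, or purification theorem is invoked. For separable utilities and differentiable latencies with $x\ell_e(x)$ convex, the same computation proves their first-order characterization of social optima.

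## I. Introduction

### A. An Assignment Problem with Ties

Travelers who share a road network, or vehicles that share charging stations, often disagree about the value of each destination. Su, Mehr, and Sastry [1] model such a population by a measure on valuation vectors. Their central result, [1, Theorem 2], states that the best assignment of agents to strategies for a given flow exists and is supported by one price per strategy.

The obstacle to a direct proof is indifference. If ties have measure zero at all prices, the dual objective is differentiable, and its gradient vanishes exactly when demand equals the prescribed flow. In a congestion game, however, ties can have positive mass. With separable utilities, if two routes to one destination both carry flow, then every agent is indifferent between them at the supporting prices. One must therefore show that the indifferent agents can be divided so that all prescribed masses are met at once.

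### B. Theoretical Contributions

We make this division by least squares. The residual of the least-squares problem, if nonzero, would be a direction in which the dual objective decreases. This observation gives two proofs.

1. We prove [1, Theorem 2] in full (Theorem 1). The proof uses only the extreme value theorem, the intermediate value theorem, and bounded convergence.
2. For separable utilities and differentiable latencies with $x\ell_e(x)$ convex, we prove [1, Theorem 3] without Danskin's theorem or the KKT theorem (Theorem 2).

The statements belong to [1], and our contribution is the proofs. Section II discusses earlier arguments, and Section III recalls the model. Section IV contains the entire proof of the main theorem and uses nothing that follows it. Section V treats separable utilities, Section VI treats general measures, and Section VII concludes. For completeness, the Appendix records the Nash characterization [1, Theorem 1], whose original proof is already direct.

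*Notation:* We write $[k]=\{1,\dots,k\}$. Measurability on Euclidean sets means Borel measurability, and parts of a partition may be empty.

## II. Related Work

### A. Proofs Through Relaxation

The proof in [1] relaxes assignments to couplings and obtains optimal primal and dual solutions from general Kantorovich duality [2, Theorem 5.10]. It then disintegrates the coupling and turns the resulting kernel into a map by a consequence of Lyapunov's theorem, of the kind proved in [3]. Wolansky [4] also develops semi-discrete duality through relaxed, measure-valued partitions. In contrast, both of our minimizations take place over compact subsets of Euclidean space.

### B. Direct Proofs Without Ties

Optimizing the finite-dimensional dual directly goes back to Aurenhammer, Hoffmann, and Aronov [5] for quadratic costs. Kitagawa, Mérigot, and Thibert [6, Theorem 2.1] extend their argument to continuous costs whose tie sets are null. Geiß et al. [7] give an elementary proof that minimizes the squared excess demand over *prices*, again under assumptions that make ties null. These are the closest elementary proofs, but their hypotheses exclude the two-route example above. We obtain prices as in [5], [6], and then minimize the objective of [7] over *divisions of the ties*.

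### C. Ties and Balanced Flows

Ties can also be handled by convex analysis, as in the study of discrete-choice demand for arbitrary distributions in [8]. In our setting, that route requires identifying the subdifferential of the dual objective. Another route is to derive Hall's inequalities and apply a measurable marriage theorem [9]. Our proof replaces either step with a single directional derivative.

Its ingredients have precedents. Dividing tied demand by minimizing a Euclidean norm is the idea behind the balanced flows of Devanur et al. [10]. That a nonzero subgradient of least norm yields a descent direction is classical in nonsmooth optimization [11]. We borrow these ideas but do not need any theorem from these works.

## III. Model

We use the model of [1].

*1) Elements and Strategies:* Each element $e$ of a finite set $E$ has a capacity $c_e\in(0,\infty]$ and a continuous nondecreasing latency $\ell_e:\mathbb R_+\to\mathbb R_+$. Each group $i\in[k]$ has a finite outcome set $D_i$ and a strategy set $\mathcal P_i\subseteq 2^E$. The strategy sets are disjoint, with union $\mathcal P$. Strategy $P$ yields outcome $j(P)$, and $\mathcal P_{i,j}$ is the nonempty set of strategies of group $i$ that yield $j$. Every group has a strategy whose elements all have infinite capacity.

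*2) Valuations:* Group $i$ is an absolutely continuous measure $\mu_i$ of finite mass $r_i>0$ on $V_i=[0,\bar V]^{D_i}$.

*3) Flows:* A flow $f\in\mathbb R_+^{\mathcal P}$ has loads $f_e=\sum_{P\ni e}f_P$ and strategy latencies $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$. It is *admissible* if $\sum_{P\in\mathcal P_i}f_P=r_i$ for all $i$. It is *capacity-feasible* if also $f_e\le c_e$ for all $e$.

*4) Utility Functions:* An agent of group $i$ with valuation $v$ who uses $P$ receives $U_i(v_{j(P)},\ell_P(f))$, or $-\infty$ if an element of $P$ is over capacity. The function $U_i:\mathbb R_+^2\to\mathbb R$ is continuous, strictly increasing in the valuation, and strictly decreasing in the latency.

The valuation spaces and the set of admissible flows are compact. We may therefore fix $K>0$ such that
$$
|U_i(v_{j(P)},\ell_P(f))|\le K \tag{1}
$$
for all $i$, all $v\in V_i$, all $P\in\mathcal P_i$, and all admissible $f$.

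## IV. Characterization of Social Optima

### A. Upper-Level Problem

Fix a group $i$ and an admissible flow $f$, and abbreviate $s_P(v):=U_i(v_{j(P)},\ell_P(f))$. Let $\mathcal T_i(f)$ be the set of measurable maps $T:V_i\to\mathcal P_i$ with $\mu_i(T^{-1}(P))=f_P$ for all $P\in\mathcal P_i$. Define
$$
\mathcal S_i(f):=\sup_{T\in\mathcal T_i(f)}\int_{V_i}s_{T(v)}(v)\,d\mu_i(v). \tag{2}
$$
The planner maximizes $\sum_i\mathcal S_i(f)$ over capacity-feasible flows. This upper-level problem has finitely many variables, so the task is to solve (2).

### B. Lower-Level Problem

For prices $w\in\mathbb R^{\mathcal P_i}$, define
$$
\phi(v,w):=\max_{P\in\mathcal P_i}\,[s_P(v)-w_P],\qquad
\Phi_i(w,f):=\int_{V_i}\phi(v,w)\,d\mu_i(v)+\sum_{P\in\mathcal P_i}w_Pf_P .
$$
Absolute continuity enters only through the following standard fact.

**Lemma 1.** *If $B\subseteq V_i$ is measurable and $x_1,\dots,x_n\ge0$ sum to $\mu_i(B)$, then $B$ has a measurable partition into parts of masses $x_1,\dots,x_n$.*

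*Proof.* Fix a coordinate $j$. Hyperplanes are null, so $g(t):=\mu_i(B\cap\{v_j<t\})$ is continuous. By the intermediate value theorem, there are $0=t_0\le\dots\le t_n=\bar V+1$ with $g(t_m)=x_1+\dots+x_m$. Take the parts $B\cap\{t_{m-1}\le v_j<t_m\}$. ∎

**Theorem 1** ([1, Theorem 2]). *In the model of Section III, fix a group $i$ and an admissible flow $f$. The function $\Phi_i(\cdot,f)$ attains its minimum over $\mathbb R^{\mathcal P_i}$ at a point of $[0,2K]^{\mathcal P_i}$, where $K$ is independent of $f$. For every minimizer $q$, there is a map $T\in\mathcal T_i(f)$ with*
$$
T(v)\in\arg\max_{P\in\mathcal P_i}\,[s_P(v)-q_P]\qquad\text{for all }v\in V_i. \tag{3}
$$
*This map solves (2), and $\mathcal S_i(f)=\min_w\Phi_i(w,f)$.*

*Proof.* Write $\Phi=\Phi_i(\cdot,f)$. Since
$$
|\phi(v,w)-\phi(v,w')|\le\|w-w'\|_\infty, \tag{4}
$$
the function $\Phi$ is continuous.

*Step 1: Choose the prices.* Adding a constant to all prices does not change $\Phi$, because $\sum_{P\in\mathcal P_i}f_P=\mu_i(V_i)$. So consider $w$ with $\min_Pw_P=0$. By (1), a strategy of price $0$ gives net utility at least $-K$, and a strategy of price at least $2K$ gives at most $-K$. Capping all prices at $2K$ therefore leaves $\phi$ unchanged, and it does not increase $\sum_Pw_Pf_P$. Hence a minimizer of $\Phi$ on the compact cube $[0,2K]^{\mathcal P_i}$ is a global minimizer.

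*Step 2: Divide the ties by least squares.* Let $q$ be any global minimizer. For nonempty $A\subseteq\mathcal P_i$, let $C_A$ be the set of $v$ for which the arg max in (3) is exactly $A$. These finitely many measurable cells partition $V_i$. A *division* is a family of numbers $x_{A,P}\ge0$, for $P\in A$, with $\sum_{P\in A}x_{A,P}=\mu_i(C_A)$ for each $A$. Its excess demand is
$$
d_P:=\sum_{A\ni P}x_{A,P}-f_P .
$$
Divisions form a nonempty compact set, so we may choose one that minimizes $\sum_Pd_P^2$. Moving mass $\varepsilon$ from $x_{A,P}$ to another entry $x_{A,Q}$ changes this sum by $2\varepsilon(d_Q-d_P)+2\varepsilon^2$. Taking $\varepsilon$ small shows that
$$
x_{A,P}>0\quad\Longrightarrow\quad d_P=\min_{Q\in A}d_Q. \tag{5}
$$

*Step 3: The excess demand vanishes.* Fix $v\in C_A$. For all sufficiently small $t>0$, the strategies outside $A$ remain strictly suboptimal for $v$ at the prices $q+td$. Thus
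$$
\phi(v,q+td)=\phi(v,q)-t\min_{Q\in A}d_Q .
$$
The difference quotients are bounded uniformly in $v$ and $t$ by (4). Minimality of $q$, bounded convergence, and (5) give, in turn,
$$
\begin{aligned}
0\le\lim_{t\downarrow0}\frac{\Phi(q+td)-\Phi(q)}{t}
&=\sum_Pd_Pf_P-\sum_A\mu_i(C_A)\min_{Q\in A}d_Q\\
&=\sum_Pd_Pf_P-\sum_A\sum_{P\in A}x_{A,P}\,d_P
=-\sum_Pd_P^2 .
\end{aligned}
$$
Hence $d=0$.

*Step 4: Assign the agents.* By Lemma 1, cut each $C_A$ into parts of masses $x_{A,P}$, for $P\in A$, and let $T$ send each part to its strategy $P$. Then (3) holds, and $T\in\mathcal T_i(f)$ because $d=0$. Every $T'\in\mathcal T_i(f)$ satisfies
$$
\int_{V_i}s_{T'(v)}(v)\,d\mu_i
=\int_{V_i}\bigl[s_{T'(v)}(v)-q_{T'(v)}\bigr]\,d\mu_i+\sum_Pq_Pf_P\le\Phi(q), \tag{6}
$$
and equality holds for $T'=T$ by (3). So $T$ is optimal and $\mathcal S_i(f)=\Phi(q)$. ∎

*Remark 1.* The capping argument in Step 1 appears in [1], where it bounds a minimizer already supplied by Kantorovich duality. A similar argument appears in [7]. Placed first, it also proves that the minimizer exists.

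*Remark 2.* Strategies with $f_P=0$ and cells of mass zero need no separate treatment. The proof does not use monotonicity of $U_i$ or $\ell_e$.

## V. Social Optima Under Separable Utilities

### A. Social Welfare Optimization Problem

In this section, $U_i(x,y)=x-y$, each $\ell_e$ is differentiable, and $x\ell_e(x)$ is convex with derivative $\hat\ell_e(x)$. Put $\hat\ell_P(f):=\sum_{e\in P}\hat\ell_e(f_e)$, and take $K\ge\bar V$.

Let $\mathcal S_i^0(f)$ be the supremum of $\int v_{T(v)}\,d\mu_i$ over measurable $T:V_i\to D_i$ that give each outcome $j$ the mass $\sum_{P\in\mathcal P_{i,j}}f_P$. The planner maximizes
$$
W(f):=\sum_i\mathcal S_i^0(f)-\sum_ef_e\ell_e(f_e)
$$
over capacity-feasible flows. The proof of Theorem 1, with outcomes in place of strategies and $v_j$ in place of $s_P(v)$, gives
$$
\mathcal S_i^0(f)=\min_{p\in\mathbb R^{D_i}}\Phi_i^0(p,f),\qquad
\Phi_i^0(p,f):=\int_{V_i}\max_j(v_j-p_j)\,d\mu_i+\sum_{P\in\mathcal P_i}p_{j(P)}f_P. \tag{7}
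$$
As a minimum of affine functions, $\mathcal S_i^0$ is concave. Let $\Lambda_i(f)$ be the nonempty set of minimizers in $[0,2K]^{D_i}$.

### B. First-Order Characterization

For a vector $\delta$ indexed by elements, write $\delta_P:=\sum_{e\in P}\delta_e$.

**Theorem 2** ([1, Theorem 3]). *Under the assumptions of this section, a capacity-feasible flow $f$ maximizes $W$ if and only if there are $\tau_i\in\Lambda_i(f)$, for $i\in[k]$, and $\delta\in\mathbb R_+^E$ such that:*

1. *$\delta_e=0$ whenever $f_e<c_e$;*
2. *for each $i$, every $P\in\mathcal P_i$ with $f_P>0$ maximizes $\tau_{i,j(P)}-\hat\ell_P(f)-\delta_P$ over $\mathcal P_i$.*

*Proof.* Suppose that the conditions hold, and let $h$ be capacity-feasible. Then
$$
W(h)-W(f)\le\sum_i\sum_{P\in\mathcal P_i}\bigl(\tau_{i,j(P)}-\hat\ell_P(f)\bigr)(h_P-f_P)\le\sum_e\delta_e(h_e-f_e)\le0 .
$$
The first inequality follows from (7) and convexity, the second from condition 2, and the third from condition 1.

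Conversely, let $f$ be optimal and set $L(h):=\sum_i\mathcal S_i^0(h)-\sum_P\hat\ell_P(f)h_P$. For capacity-feasible $h$, concavity of the $\mathcal S_i^0$ gives
$$
0\ge W(f+t(h-f))-W(f)\ge t\,[L(h)-L(f)]+o(t)\qquad\text{as }t\downarrow0.
$$
Thus $L(h)\le L(f)$.

Let $F$ be the set of elements of finite capacity. For $\delta\ge0$ vanishing outside $F$, define
$$
\Psi(\delta):=\sum_i\int_{V_i}\max_{P\in\mathcal P_i}\bigl[v_{j(P)}-\hat\ell_P(f)-\delta_P\bigr]\,d\mu_i+\sum_{e\in F}\delta_ec_e .
$$
Each group has a strategy avoiding $F$, so the integrals are bounded below uniformly in $\delta$. Since every $c_e$ is positive, the continuous function $\Psi$ has bounded sublevel sets. Fix a minimizer $\delta$.

Form the cells of each group according to the maximizers in $\Psi(\delta)$. A division of all these cells defines an admissible flow $z_P=\sum_{A\ni P}x_{A,P}$. Put
$$
d_e:=\begin{cases}z_e-c_e,&\delta_e>0,\\ \max\{z_e-c_e,0\},&\delta_e=0,\end{cases}
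$$
so that $d_e=0$ outside $F$. Choose a division that minimizes $\sum_ed_e^2$. The derivative of $d_e^2$ with respect to $z_e$ is $2d_e$, so the mass transfer of Step 2 gives (5) with $d_P:=\sum_{e\in P}d_e$. Also $\delta+td\ge0$ for small $t>0$. The computation of Step 3, applied to $\Psi$, now reads
$$
0\le\sum_{e\in F}d_ec_e-\sum_Pz_Pd_P=\sum_{e\in F}d_e(c_e-z_e)=-\sum_ed_e^2 .
$$
Hence $z$ is capacity-feasible, and $z_e=c_e$ whenever $\delta_e>0$. Cutting the cells as in Step 4 yields an assignment with flow $z$ and total valuation $\Psi(\delta)+\sum_P\hat\ell_P(f)z_P$. Therefore $\Psi(\delta)\le L(z)\le L(f)$.

Set $\pi_P:=\hat\ell_P(f)+\delta_P$ and $p_{i,j}:=\min_{P\in\mathcal P_{i,j}}\pi_P$. Expanding the definitions gives
$$
\begin{aligned}
0\ge\Psi(\delta)-L(f)={}&\sum_i\bigl[\Phi_i^0(p_i,f)-\mathcal S_i^0(f)\bigr]\\
&+\sum_i\sum_{P\in\mathcal P_i}(\pi_P-p_{i,j(P)})f_P+\sum_{e\in F}\delta_e(c_e-f_e).
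\end{aligned}
$$
Every summand is nonnegative and must vanish. Thus condition 1 holds, $p_i$ is a minimizer in (7), and $\pi_P=p_{i,j(P)}$ whenever $f_P>0$.

Finally, let $b_i:=\min_jp_{i,j}$ and $\tau_{i,j}:=\min\{p_{i,j}-b_i,2K\}$. Step 1 shows that $\tau_i\in\Lambda_i(f)$. The cap cannot lower the price of an outcome of positive mass, since $\Phi_i^0$ would then fall below its minimum. So $\tau_{i,j(P)}-\pi_P\le-b_i$, with equality whenever $f_P>0$. This is condition 2. ∎

## VI. Extension to General Measures

Steps 1–3 of Theorem 1 hold without change on any finite measure space with measure $\mu$, for finitely many bounded measurable functions $s_P$ and nonnegative masses $f_P$ of the correct total. Send a fraction $x_{A,P}/\mu(C_A)$ of each type in a non-null cell $C_A$ to $P$. This randomized assignment has masses $f_P$ and value $\Phi(q)$. It is optimal among all couplings, because (6) remains valid when the integral is taken against a coupling. This covers the populations with atoms allowed in [1, Section VII-B].

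If $\mu$ is nonatomic, Sierpiński's theorem [12] states that every measurable set $B$ has measurable subsets of every mass in $[0,\mu(B)]$. Applying it repeatedly in place of Lemma 1 gives an optimal deterministic map. We thereby also recover the general transport statement [1, Lemma 2], without its topological assumptions.

## VII. Conclusion

For a fixed flow and finitely many strategies, the optimal assignment in [1] follows from two finite-dimensional minimizations. The first chooses prices, and the second divides the agents who are indifferent at those prices. One directional derivative shows that the division meets every prescribed mass, and cuts along one valuation coordinate turn it into an assignment.

## Appendix: Characterization of Nash Equilibria

The argument below is that of [1], and we claim no simplification of it. A measurable assignment with flow $f$ is a *Nash equilibrium* if almost every agent uses a best strategy at $f$. Put $\tau_{i,j}:=\min_{P\in\mathcal P_{i,j}}\ell_P(f)$, and let $V_{i,j}$ be the set of $v\in V_i$ for which $j$ maximizes $U_i(v_j,\tau_{i,j})$.

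**Theorem 3** ([1, Theorem 1]). *In the model of Section III, a Nash equilibrium assigns to outcome $j$ of group $i$ exactly the set $V_{i,j}$, up to a null set. An admissible flow $f$ is induced by an equilibrium if and only if it is capacity-feasible, every $P\in\mathcal P_{i,j}$ with $f_P>0$ has latency $\tau_{i,j}$, and $\sum_{P\in\mathcal P_{i,j}}f_P=\mu_i(V_{i,j})$ for all $i,j$.*

*Proof.* An equilibrium is capacity-feasible, since the users of an overloaded element would prefer a strategy of infinite capacity. At a capacity-feasible flow, strict monotonicity in latency shows that $P\in\mathcal P_{i,j}$ is best for $v$ exactly when $\ell_P(f)=\tau_{i,j}$ and $v\in V_{i,j}$.

For $j\ne j'$, strict monotonicity in valuation shows that $V_{i,j}\cap V_{i,j'}$ meets each line parallel to the $j$th axis at most once. This intersection is therefore null by Fubini's theorem and absolute continuity. The first claim and the necessity of the conditions follow.

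Conversely, assume the conditions. Remove the null overlaps, and use Lemma 1 to cut each $V_{i,j}$ into parts of masses $f_P$, for $P\in\mathcal P_{i,j}$. The resulting assignment has flow $f$, and almost every agent uses a best strategy. ∎
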